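# A Short Proof of Posterior Contraction Under the Beta Prime Prior in High-Dimensional Bayesian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Bai and Ghosh that the normal-beta prime prior has near-minimax posterior contraction in sparse linear regression with unknown variance. A lower bound on the marginal likelihood, valid for every response vector, shows that the residual of a posterior draw behaves like Gaussian noise. Two orthogonal projections then give all the rates. The argument needs no tests and no estimates of the marginal prior density, and it covers a wider range of hyperparameters. The original proof uses a lower bound on the sparsity hyperparameter that the original statement omits. We show that this bound is necessary for the rates and unnecessary for posterior compressibility.

*Keywords and phrases:* high-dimensional data, linear regression, marginal likelihood, posterior contraction, shrinkage priors.

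## 1 Introduction

### 1.1 Background

We work with the Gaussian linear model

$$y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),\tag{1.1}$$

where $X$ is a fixed $n\times p$ matrix and both $\beta$ and $\sigma^2$ are unknown. Bai and Ghosh [1] give each coefficient a normal prior whose variance has a beta prime factor. Their main result, Theorem 3.1 of [1], concerns an $s$-sparse truth with $p\gg n$. It says that the posterior contracts at near-minimax rates in $\ell_2$, $\ell_1$ and prediction loss, and that its effective dimension is $O(s)$.

The proof in [1] estimates the marginal prior density of a coefficient and then invokes Theorems A.1 and A.2 of Song and Liang [10], which contain most of the work. That work follows the testing scheme of Barron [2]. One builds tests for the variance and for the coefficients from least squares fits on all small submodels. One then bounds their errors under the truth and uniformly over the alternatives, and bounds the marginal likelihood from below with high probability.

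Tests also underlie the unknown-variance results of Jiang and Sun [6] and Jeong [5] for spike-and-slab priors, and of Wakayama [11] for orthogonal designs. Castillo, Schmidt-Hieber and van der Vaart [3] avoid tests, for known variance and priors with point masses at zero. We know of no proof of the Bai–Ghosh theorem other than the one through [10].

Our proof combines three existing ideas.

1. Events that are rare enough under the Bayesian joint law remain rare under the true law. This principle is present in [2] and is developed by Kleijn [9] as remote contiguity.
2. Under the Bayesian joint law, a pivot keeps its distribution when evaluated at a posterior draw. Johnson [7] uses this for model checking.
3. A marginal likelihood can be bounded below for every response vector. For Gaussian priors, this is the regret bound of Kakade and Ng [8] and Zhdanov and Vovk [12]. Related bounds appear in [3] for sparse priors and in Han [4] for global-local priors.

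We also keep from [10] the split into large and small coefficients and the union bound over submodels. No result of these papers is assumed.

Our contributions are as follows.

- We apply the change of measure to the standardized residual $(y-X\beta)/\sigma$. This replaces the construction and analysis of tests by two projections of one linear identity.
- We bound the marginal likelihood by a product of one-dimensional expectations over the scale parameter. This removes the analysis of the marginal prior density and weakens the conditions on both hyperparameters.
- We identify a hypothesis missing from the statement in [1] and prove that the three rates fail without it.

### 1.2 Notation

For positive sequences, $x_n\lesssim y_n$ means $x_n=O(y_n)$, and $x_n\asymp y_n$ means that both $x_n\lesssim y_n$ and $y_n\lesssim x_n$. Constants never depend on $n$ or $y$. The Euclidean norm is $\|\cdot\|$. For $\xi\subset\{1,\dots,p\}$, the matrix $X_\xi$ consists of the columns indexed by $\xi$, and $P_\xi$ is the orthogonal projection onto their span.

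## 2 The Normal-Beta Prime (NBP) Model

The beta prime distribution $\beta'(a,b)$ has density

$$\pi(v)=\frac{\Gamma(a+b)}{\Gamma(a)\Gamma(b)}\,v^{a-1}(1+v)^{-a-b},\qquad v>0.\tag{2.1}$$

Under the NBP prior, $\sigma^2,\omega_1^2,\dots,\omega_p^2$ are independent, and

$$\sigma^2\sim\mathcal{IG}(c,d),\qquad \omega_j^2\sim\beta'(a,b),\qquad \beta\mid\sigma^2,D\sim\mathcal N(0,\sigma^2D),\tag{2.2}$$

where $D=\operatorname{diag}(\omega_1^2,\dots,\omega_p^2)$. The hyperparameters $b,c,d>0$ are fixed, with $c$ the shape of the inverse gamma law. The sparsity hyperparameter $a=a_n$ tends to zero. We write $\Pi(\cdot\mid y)$ for the posterior.

## 3 Posterior Contraction Rates Under the NBP Prior

### 3.1 Preliminaries

The data are generated as

$$y=X\beta_0+\sigma_0z,\qquad z\sim\mathcal N(0,I_n),\tag{3.1}$$

where $\sigma_0>0$ is fixed and $\beta_0$ has $s$ nonzero entries. Probability and expectation under (3.1) are $\mathbb P_0$ and $\mathbb E_0$. The quantities $p,s,a,X,\beta_0$ all depend on $n$.

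A posterior draw has no exact zeros, so we measure its size, as in [1], by the generalized dimension

$$|\gamma_k(\beta)|=\#\{j:|\beta_j/\sigma|>k\}.$$

### 3.2 Near-Minimax Posterior Contraction

**Regularity conditions**

- **(A1)** The entries of $X$ are at most $1$ in absolute value.
- **(A2)** $p\ge n$ for all large $n$.
- **(A3)** There are a constant $t_0>0$ and integers $\bar p$ with $\bar p/s\to\infty$ such that $\lambda_{\min}(X_\xi^\top X_\xi)\ge nt_0$ whenever $1\le|\xi|\le\bar p$.
- **(A4)** $s\ge1$ and $s\log p=o(n)$.
- **(A5)** $\max_j|\beta_{0j}|/\sigma_0\le E_n$, where $E_n\ge1$ and $\log E_n=O(\log p)$.

These follow from the hypotheses of [1, Theorem 3.1], where $s\ge1$ is implicit.

**Theorem 3.1.** *Assume (A1)–(A5). Let $r_n=M\sqrt{s\log p/n}$ for a fixed $M>0$, and let $k\asymp\sqrt{s\log p/n}\,/p$. Take the prior (2.2) with $b>0$ and*

$$a\lesssim p^{-(1+u)}\quad\text{for some }u>0.\tag{3.2}$$

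*Then there is a constant $K$ such that, $\mathbb P_0$-almost surely,*

$$\Pi\big(|\gamma_k(\beta)|\ge Ks\mid y\big)\to0.\tag{3.3}$$

*If in addition*

$$\log(1/a)=O(\log p),\tag{3.4}$$

*then there are constants $c_0,c_1$ such that, $\mathbb P_0$-almost surely,*

$$\Pi\big(\|\beta-\beta_0\|\ge c_1\sigma_0r_n\mid y\big)\to0,\tag{3.5}$$

$$\Pi\big(\|\beta-\beta_0\|_1\ge c_1\sigma_0\sqrt s\,r_n\mid y\big)\to0,\tag{3.6}$$

$$\Pi\big(\|X\beta-X\beta_0\|\ge c_0\sigma_0\sqrt n\,r_n\mid y\big)\to0.\tag{3.7}$$

*In each case the posterior probability has $\mathbb P_0$-expectation at most $3p^{-2s}$ for large $n$.*

*Proof.* See Appendix A. ∎

Bai and Ghosh state these four conclusions for $b>1$ and $a\lesssim k^2p^{-(1+u)}$. Since $k=o(1/p)$, condition (3.2) allows $a$ to be larger by a factor of more than $p^2$.

Their statement does not list (3.4), but their proof uses it. Its last display bounds $-\log a$ by a multiple of $\log p$, which an upper bound on $a$ cannot justify. The specific choices they propose, such as $a=p^{-(3+u)}\sqrt{\log n/n}$, satisfy (3.4). Song and Liang impose the analogous condition in [10, Theorem 3.1]. The next result shows that (3.4) cannot be weakened for any admissible design or sparsity level.

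**Proposition 3.1.** *Assume (A1)–(A4) and (3.2), and suppose that (3.4) fails. Then there are vectors $\beta_0$ with $s$ nonzero entries, each at most $\sigma_0/2$ in absolute value, for which (3.5), (3.6) and (3.7) all fail for every $c_0$ and $c_1$.*

*Proof.* See Appendix A. ∎

For example, $a=e^{-n}$ meets the printed hypotheses of [1] but does not give the rates. Theorem 3.1 therefore contains the compressibility claim of [1] as printed. It contains the three rates for every $a$ for which they hold over the stated class of truths.

## 4 Concluding Remarks and Future Work

The proof of Theorem 3.1 uses the beta prime density only through the two bounds of Lemma A.1, so it applies to any scale prior that satisfies them. Condition (A3) enters only at the last step, and (3.3) and (3.7) hold without it.

Two questions are not addressed here. One is whether $\log p$ can be replaced by $\log(p/s)$. The other, raised in [1], is whether the rates persist when $(a,b)$ is estimated by marginal maximum likelihood.

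## Appendix A: Proofs of Main Results

Throughout, $n$ is large, so that $n\le p\le1/a$. We write $\mathbb P$ and $\mathbb E$ for the Bayesian joint law, under which the parameters follow (2.2) and $y$ then follows (1.1). Let $m$ be the density of $y$ under $\mathbb P$, and $f_0$ its density under $\mathbb P_0$. Two lemmas precede the proof of the theorem.

**Lemma A.1.** *Assume (A2) and (3.2), and put $\eta=u/(2+2u)$. If $\omega^2\sim\beta'(a,b)$, then*

$$\mathbb E\min(1,p^3\omega^2)\le\frac{a^\eta}{p},\qquad \mathbb P(T\le\omega^2\le2T)\ge\frac a4(3T)^{-b}\quad\text{for all }T\ge1.$$

*Proof.* Since $\Gamma(a)=\Gamma(a+1)/a$, the normalizing constant in (2.1) is $a(1+o(1))$. Hence

$$\pi(v)\le\frac{2a}{v(1+v)^b}\quad(v>0),\qquad \pi(v)\ge\frac{a}{2v(1+v)^b}\quad(v\ge1).$$

The lower bound gives the second claim. For $x\ge1$, use the upper bound and split the integral at $1/x$ and $1$ to get

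$$\mathbb E\min(1,x\omega^2)\le2a(1+\log x+1/b).\tag{A.1}$$

Take $x=p^3$. By (3.2), $ap\log p\lesssim a^{2\eta}\log(1/a)=o(a^\eta)$, which gives the first claim. ∎

**Lemma A.2.** *Assume (A1), (A2), (A5), (3.2) and $s\ge1$. There is a constant $C>0$ such that $m(y)\ge a^{Cs}f_0(y)$ for every $y\in\mathbb R^n$.*

*Proof.* Under $\mathbb P$, given $\sigma$ and $D$, we have $y\sim\mathcal N(0,\sigma^2\Sigma)$ with $\Sigma=I_n+XDX^\top$. By Hadamard's inequality and (A1),

$$\det\Sigma=\det(I_p+D^{1/2}X^\top XD^{1/2})\le\prod_{j=1}^p(1+n\omega_j^2).$$

Put $B=[\,I_n,\ XD^{1/2}\,]$ and $x=(y-X\beta_0,\ D^{-1/2}\beta_0)\in\mathbb R^{n+p}$. Then $\Sigma=BB^\top$ and $y=Bx$. Since $B^\top(BB^\top)^{-1}B$ is an orthogonal projection,

$$y^\top\Sigma^{-1}y\le\|x\|^2=\|y-X\beta_0\|^2+\sum_{j=1}^p\beta_{0j}^2/\omega_j^2.$$

Restrict $\sigma^2$ to $[\sigma_0^2,(1+1/n)\sigma_0^2]$, an interval of prior probability $\asymp1/n$. On it, $\sigma^{-n}\ge e^{-1/2}\sigma_0^{-n}$ and $\sigma^{-2}\le\sigma_0^{-2}$. Insert these bounds into the $\mathcal N(0,\sigma^2\Sigma)$ density and average over the independent scales:

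$$m(y)\gtrsim\frac{f_0(y)}n\prod_{j=1}^ph(\beta_{0j}/\sigma_0),\qquad h(t)=\mathbb E\,\frac{e^{-t^2/(2\omega^2)}}{\sqrt{1+n\omega^2}}.\tag{A.2}$$

So far $\beta_0$ was arbitrary. By Lemma A.1, $h(0)\ge1-\mathbb E\min(1,n\omega^2)\ge1-a^\eta/p$. The zero coordinates of $\beta_0$ therefore contribute a factor of at least $1-a^\eta\ge1/2$ in total.

For $|t|\le E_n$, restrict $\omega^2$ to $[T,2T]$ with $T=E_n^2$. Lemma A.1 gives

$$h(t)\ge e^{-1/2}(3nT)^{-1/2}\,\frac a4(3T)^{-b}\ge a^{C'}$$

for a constant $C'>0$, because $n$ and $T$ are bounded by fixed powers of $p\le1/a$. Thus $m(y)\gtrsim n^{-1}a^{C's}f_0(y)$, and $C=C'+2$ suffices. ∎

**Proof of Theorem 3.1.** Let $\mathbb Q$ be the law of $(y,\beta,\sigma)$ when $y$ is drawn from $f_0$ and $(\beta,\sigma)$ is then drawn from the posterior. Drawing $y$ from $m$ instead gives $\mathbb P$. Hence $d\mathbb Q/d\mathbb P=f_0(y)/m(y)$, and Lemma A.2 yields

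$$\mathbb Q(F)\le a^{-Cs}\,\mathbb P(F)\quad\text{for every event }F\text{ determined by }(y,\beta,\sigma).\tag{A.3}$$

The $\mathbb Q$-probability of an event is the $\mathbb P_0$-expectation of its posterior probability. We show that it is at most $3a^{2s}\le3p^{-2s}\le3n^{-2}$ for each of the four events in the theorem. This bound is summable in $n$, so the posterior probabilities have an almost surely finite sum and tend to zero almost surely.

*Step 1: few coefficients are large.* Under $\mathbb P$, the ratios $\beta_j/\sigma$ are independent. We have $k^{-2}\le p^3$ by (A2). Chebyshev's inequality given $\omega_j$, followed by Lemma A.1, shows that

$$\mathbb P(|\beta_j/\sigma|>k)\le\mathbb E\min(1,\omega_j^2/k^2)\le a^\eta/p.$$

Fix an integer $K\ge(C+2)/\eta$. By (A.3) and a union bound over sets of $Ks$ coordinates,

$$\mathbb Q\big(|\gamma_k(\beta)|\ge Ks\big)\le a^{-Cs}\,p^{Ks}(a^\eta/p)^{Ks}\le a^{2s}.$$

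This proves (3.3). From now on, assume (3.4).

*Step 2: the residual behaves like noise.* Put $q=(K+1)s$ and $R=L\sqrt{s\log p}$, where the constant $L$ is large enough that $R\ge\sqrt n\,pk$. Define

$$G=\Big\{g\in\mathbb R^n:\ \tfrac12\sqrt n\le\|g\|\le2\sqrt n,\ \text{ and }\|P_\xi g\|\le R\text{ whenever }1\le|\xi|\le q\Big\}.$$

There are at most $p^q$ such sets $\xi$. Apply Markov's inequality, using $\mathbb Ee^{-\chi_\nu^2/2}=2^{-\nu/2}$ and $\mathbb Ee^{\chi_\nu^2/4}=2^{\nu/2}$. A standard normal vector then lies outside $G$ with probability at most

$$2^{-n/2}e^{n/8}+2^{n/2}e^{-n}+p^q2^{q/2}e^{-R^2/4}\le2e^{-n/5}+p^{(2K+2-L^2/4)s}.$$

By (3.4) and (A4), this is at most $a^{(C+2)s}$ once $L$ is fixed large enough.

The noise $z=(y-X\beta_0)/\sigma_0$ is standard normal under $\mathbb Q$, so $\mathbb Q(z\notin G)\le a^{2s}$. The residual $w=(y-X\beta)/\sigma$ is standard normal under $\mathbb P$, so $\mathbb Q(w\notin G)\le a^{2s}$ by (A.3). With $\mathbb Q$-probability at least $1-3a^{2s}$, we therefore have

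$$|\gamma_k(\beta)|<Ks,\qquad z\in G,\qquad w\in G.\tag{A.4}$$

*Step 3: two projections.* Suppose that (A.4) holds. Put $\Delta=\beta-\beta_0$ and

$$\xi=\{j:\beta_{0j}\ne0\ \text{ or }\ |\beta_j/\sigma|>k\}.$$

Then $1\le|\xi|\le q$ and $\|\Delta_{\xi^c}\|_1\le\sigma pk\le\sigma R/\sqrt n$. By (A1), the vector $\rho=X_{\xi^c}\Delta_{\xi^c}/\sigma$ satisfies $\|\rho\|\le R$. Since $X\beta_0+\sigma_0z=y=X\beta+\sigma w$,

$$X_\xi\Delta_\xi=\sigma_0z-\sigma(w+\rho).\tag{A.5}$$

Applying $I_n-P_\xi$ annihilates the left side, so

$$\sigma\big(\tfrac12\sqrt n-2R\big)\le\sigma\|(I_n-P_\xi)(w+\rho)\|=\sigma_0\|(I_n-P_\xi)z\|\le2\sigma_0\sqrt n.$$

As $R=o(\sqrt n)$, this gives $\sigma\le5\sigma_0$. Applying $P_\xi$ to (A.5) now gives

$$\|X_\xi\Delta_\xi\|\le\sigma_0R+2\sigma R\le11\sigma_0R,\qquad\text{and hence}\qquad\|X\Delta\|\le16\sigma_0R.$$

Finally, $q\le\bar p$, so (A3) gives $\|\Delta_\xi\|\le11\sigma_0R/\sqrt{nt_0}$. Together with $\|\Delta_\xi\|_1\le\sqrt q\,\|\Delta_\xi\|$ and $\|\Delta_{\xi^c}\|_1\le5\sigma_0R/\sqrt n$, this yields

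$$\|\Delta\|\le\Big(\frac{11}{\sqrt{t_0}}+5\Big)\frac{\sigma_0R}{\sqrt n},\qquad\|\Delta\|_1\le\Big(11\sqrt{\frac q{t_0}}+5\Big)\frac{\sigma_0R}{\sqrt n}.$$

Since $R/\sqrt n=(L/M)r_n$, the event (A.4) excludes the events in (3.5)–(3.7) when $c_0=17L/M$ and $c_1=\big(11\sqrt{(K+1)/t_0}+6\big)L/M$. ∎

It remains to show that (3.4) is necessary. The proof of Theorem 3.1 does not depend on this.

**Proof of Proposition 3.1.** Pass to a subsequence along which $\log(1/a)/\log p\to\infty$. Define $\tau>0$ by $n\tau^2=\frac14\min\{n,\log(1/a)\}$. Then $\tau\le1/2$, and (A4) gives $\sqrt s\,\tau/r_n\to\infty$. Also $1/p=o(\tau)$.

Let $\beta_0$ have its first $s$ entries equal to $\pm\sigma_0\tau$ and the rest zero. The average of $\|X\beta_0\|^2$ over all signs is at most $\sigma_0^2ns\tau^2$. We may therefore fix signs for which $\exp(\|X\beta_0\|^2/\sigma_0^2)\le a^{-s/4}$.

Let $N=\#\{j:|\beta_j|>p^{-2}\}$. By Chebyshev's inequality, (A.1) and the bound $\log x\le(2s/c)x^{c/(2s)}$,

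$$\mathbb P(|\beta_j|>p^{-2}\mid\sigma)\le2a\big\{1+1/b+4\log p+\log(1+\sigma^2)\big\}\le ap^2(1+\sigma^2)^{c/(2s)}.$$

The $\beta_j$ are independent given $\sigma$, and $\mathbb E(1+\sigma^2)^{c/2}<\infty$. Since $ap^3\le1$ along the subsequence, a union bound over sets of $\lceil s/2\rceil$ coordinates gives $\mathbb P(N\ge s/2)\lesssim(ap^3)^{s/2}$.

Let $f_*$ be the $\mathcal N(0,\sigma_0^2I_n)$ density. Inequality (A.2) at the zero vector gives $f_*\lesssim n\,m$. Put $\phi(y)=\Pi(N\ge s/2\mid y)$. By the Cauchy–Schwarz inequality and $\phi^2\le\phi$,

$$(\mathbb E_0\phi)^2\le\int\frac{f_0^2}{f_*}\int\phi f_*\lesssim e^{\|X\beta_0\|^2/\sigma_0^2}\,n\,\mathbb P(N\ge s/2)\lesssim n\,(ap^6)^{s/4}\to0.$$

So the posterior probability of $\{N<s/2\}$ tends to one in $\mathbb P_0$-probability.

On this event, put $\Delta=\beta-\beta_0$ and $\xi=\{j:j\le s\text{ or }|\beta_j|>p^{-2}\}$. Then $|\xi|\le2s\le\bar p$ and $\|\Delta_{\xi^c}\|_1\le1/p$. At least $s/2$ of the first $s$ coordinates have $|\Delta_j|\ge\sigma_0\tau/2$. By (A1) and (A3),

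$$\|\Delta\|_1\gtrsim s\tau,\qquad\|\Delta\|\ge\|\Delta_\xi\|\gtrsim\sqrt s\,\tau,\qquad\frac{\|X\Delta\|}{\sqrt n}\ge\sqrt{t_0}\,\|\Delta_\xi\|-\frac1p\gtrsim\sqrt s\,\tau.$$

Since $\sqrt s\,\tau/r_n\to\infty$, each of the posterior probabilities in (3.5)–(3.7) tends to one in $\mathbb P_0$-probability along the subsequence. ∎
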